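# Effect measures with exact Cornfield conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornfield conditions state how strong an unmeasured confounder must be to explain away an observed association. They have been derived one effect measure at a time, and they behave differently on different scales. We ask which effect measures have exact Cornfield conditions, meaning necessary and sufficient conditions that involve the three associations but not the baseline risk. First, for a binary confounder, we determine all such measures. Each obeys a product rule after a monotone transformation, so that every exact E-value is a square root. Second, exactly five analytic link functions give such a measure: the identity, log, complementary log, logit and arcsine links. Third, for a confounder with $K\geq3$ categories, the only such measures are, up to monotone transformation, $(p-q)/p^{\theta}$ with $0\leq\theta\leq1$, where $p$ and $q$ are the risks in the exposed and unexposed groups. The number of categories enters through the factor $(K-1)^{1-\theta}$. The risk difference and the relative risk are the two ends of this family.

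## 1. Confounding, Effect Measures and a Converse Question

Cornfield et al. (1959) argued that a common cause could account for the association between smoking and lung cancer only if it were implausibly more prevalent among smokers. Their argument, and its completion by Schlesselman (1978), used the relative risk. It contributed to the view that ratios are the proper scale for judging causation, a view that Poole (2010) has traced and criticized.

Conditions on other scales have since appeared. Lee (2011) measured the exposure–confounder association by an odds ratio, and obtained a high threshold for the larger of the two confounding associations. Ding and VanderWeele (2014) obtained low and high thresholds for the risk difference. They found that these weaken as the confounder acquires more categories, whereas those for the relative risk do not, and they suggested that this might justify the preference for ratios. Ding and VanderWeele (2016) then gave a joint condition entirely in relative risks, whose high threshold is the E-value of VanderWeele and Ding (2017). Sjölander (2020, 2024) studied the sharpness of the corresponding bounds, Sjölander and Hössjer (2021) derived bounds with parameters on the risk difference scale, and Leppälä (2023, 2026) derived Cornfield conditions and E-values for the odds ratio.

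Each of these papers starts from a measure and finds its conditions. We ask the converse question: among all measures of association between two binary variables, which ones have such conditions? The answer shows that the two measures compared by Ding and VanderWeele (2014) are the extremes of the only family that works for categorical confounders. All proofs are in the Supplementary Material.

## 2. Notation and the Definition of Exactness

Let the exposure $E$ and the outcome $D$ be binary, with $0<\mathrm{pr}(E=1)<1$. Let the confounder $U$ take values in $\{0,\ldots,K-1\}$, with empty categories allowed. We assume that the potential outcomes $\{D(1),D(0)\}$ are independent of $E$ given $U$, and write
$$
P_k=\mathrm{pr}(U=k\mid E=1),\quad Q_k=\mathrm{pr}(U=k\mid E=0),\quad r_{ek}=\mathrm{pr}\{D(e)=1\mid U=k\}.
$$
The observed risks in the exposed and unexposed groups are $p=\sum_k r_{1k}P_k$ and $q=\sum_k r_{0k}Q_k$. We label the exposure so that $q<p$. The confounder *explains away* the pair $(q,p)$ if the following assumption holds.

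**Assumption 1.** There is no average causal effect: $\sum_k(r_{1k}-r_{0k})\,\mathrm{pr}(U=k)=0$.

This is the weakest of the three null hypotheses of Ding and VanderWeele (2014). By Lemma 1 in Appendix A, our results are unchanged if the effect is required to vanish in every stratum or for every individual.

**Definition 1.** An *effect measure* is a continuous function $m$ from $T=\{(q,p):0\leq q<p\leq1\}$ to $(0,1]$ such that:

1. $m(q',p')\leq m(q,p)$ whenever $q\leq q'<p'\leq p$, with strict inequality if both $q<q'$ and $p'<p$;
2. $m(0,1)=1$, and $m(q,p)\to0$ as $(q,p)\to(x,x)$ for each $0<x<1$.

We put $m(q,p)=0$ when $p\leq q$. Two effect measures are *equivalent* if they differ by an increasing homeomorphism of $[0,1]$.

The range $(0,1]$ is only a normalization. For example, the relative risk $\mathrm{RR}=p/q$ is represented by $1-1/\mathrm{RR}$. No smoothness or functional form is assumed. The three associations are
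$$
M_{ED}=m(q,p),\qquad M_{EU}=\max_k m(Q_k,P_k),\qquad M_{UD}=\max_{e,k,l}m(r_{ek},r_{el}).
$$
For the relative risk, $M_{EU}$ and $M_{UD}$ are the parameters of Ding and VanderWeele (2016). For the risk difference $\mathrm{RD}=p-q$, they are the parameters $A$ and $B$ of Ding and VanderWeele (2014) when their monotonicity assumption holds and the reference category has the lowest risk.

**Definition 2.** An effect measure is *exact for $K$ categories* if there is a function $F_K:(0,1]^2\to(0,1]$ with the following property. For all $(q,p)\in T$ and $a,b\in(0,1]$, some $K$-category confounder with $M_{EU}\leq a$ and $M_{UD}\leq b$ explains away $(q,p)$ if and only if
$$
M_{ED}\leq F_K(a,b).
$$

With an exact measure, a reader who knows only the reported association can answer Cornfield's question as well as one who knows both risks. Exactness is preserved under equivalence.

## 3. Exact Conditions with a Binary Confounder

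Call $m$ *multiplicative* if it is exact for two categories with $F_2(a,b)=ab$. The risk difference is multiplicative. Although Definition 2 places no restriction on the form of $F_2$, there is essentially no other possibility.

**Theorem 1.** *If an effect measure is exact for some $K\geq2$, then it is exact for two categories and is equivalent to a multiplicative measure. The multiplicative measure is unique up to a positive power.*

On the multiplicative scale, the sharp low and high thresholds for a binary confounder are therefore always
$$
\min(M_{EU},M_{UD})\geq M_{ED},\qquad \max(M_{EU},M_{UD})\geq M_{ED}^{1/2}. \tag{1}
$$
Taking $m=\mathrm{RD}$ gives the square root bound of Ding and VanderWeele (2014). Taking $m=1-1/\mathrm{RR}$ and transforming back gives the E-value $\mathrm{RR}+\{\mathrm{RR}(\mathrm{RR}-1)\}^{1/2}$.

To list the multiplicative measures, define a *generator* to be a continuous concave function $n:[0,1]\to[0,\infty)$ that is not identically zero.

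**Theorem 2.** *The multiplicative effect measures correspond one-to-one to the generators, through*
$$
-\log m(q,p)=\max\left\{\int_{p-q}^1 n\{\zeta(w)\}\frac{dw}{w}\;:\;0\leq\zeta\leq1,\ \int_{p-q}^1\zeta(w)\,dw=q\right\}, \tag{2}
$$
*where the maximum is over measurable functions $\zeta$.*

Formula (2) builds the observed association from a perfect one by a succession of small losses. When the risk difference has fallen to $w$, a share $\zeta(w)$ of the next loss comes from raising the lower risk, and the rest from reducing the higher risk. The generator gives the rate at which the measure decreases for each share.

Geometrically, (2) is a Lorentz–Finsler distance on the group of affine maps of the line. Integral representations of this kind are known for ordered groups; see Berestovskii and Gichev (2000), and also Beden (2026). Ladeishchikov et al. (2025) computed the extremal paths on the affine group. Theorem 1 is what brings Cornfield conditions into that setting, and we give a direct proof of the representation in the form needed here.

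## 4. Exact Conditions for Link Functions

Most measures in use are equivalent to a contrast $g(p)-g(q)$, where $g$ is a link function. We extend $g$ to $0$ and $1$ by its limits, which may be infinite, and rescale the contrast to satisfy Definition 1.

**Theorem 3.** *Let $g$ be real analytic on $(0,1)$ with $g'>0$. The contrast $g(p)-g(q)$ is exact for two categories if and only if $g$ is, up to a positive affine transformation, one of the five links in Table 1.*

Table 1. The five exact links. Here $\mathrm{OR}=p(1-q)/\{q(1-p)\}$ and $h=2\arcsin p^{1/2}-2\arcsin q^{1/2}$.

| Link $g(x)$ | Measure | Multiplicative form | Generator $n(z)$ |
|---|---|---|---|
| $x$ | risk difference | $p-q$ | $1$ |
| $\log x$ | relative risk | $(p-q)/p$ | $z$ |
| $-\log(1-x)$ | survival ratio | $(p-q)/(1-q)$ | $1-z$ |
| $\log\{x/(1-x)\}$ | odds ratio | $(\mathrm{OR}^{1/2}-1)/(\mathrm{OR}^{1/2}+1)$ | $2\{z(1-z)\}^{1/2}$ |
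| $2\arcsin x^{1/2}$ | Cohen's $h$ | $\sin(h/2)$ | $1/2+\{z(1-z)\}^{1/2}$ |

The first four rows correspond to known conditions, the third by relabelling. The multiplicative form of the odds ratio is Yule's coefficient of colligation, which is also the contraction coefficient of Birkhoff (1957). The last row gives an exact condition for the effect size $h$ of Cohen (1988):
$$
\sin(h_{EU}/2)\,\sin(h_{UD}/2)\geq\sin(h_{ED}/2).
$$
We have not seen this condition in sensitivity analysis, although $\sin^2(h/2)$ is the information contraction constant of Evans and Schulman (1999).

The main content of Theorem 3 is that the list is complete. In particular, the probit difference has no exact Cornfield condition, even for a binary confounder. Neither does $\log(1-p)/\log(1-q)$, the hazard ratio implied by two risks under proportional hazards.

## 5. Exact Conditions with a Categorical Confounder

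By Theorem 2, the measures that are exact for a binary confounder form an infinite-dimensional family. A third category leaves a single parameter. Define
$$
m_\theta(q,p)=\frac{p-q}{p^\theta}=\mathrm{RD}^{1-\theta}\,(1-1/\mathrm{RR})^{\theta}\qquad(0\leq\theta\leq1).
$$

**Theorem 4.** *For an effect measure $m$, the following are equivalent:*

1. *$m$ is exact for some $K\geq3$;*
2. *$m$ is exact for every $K\geq2$;*
3. *$m$ is equivalent to $m_\theta$ for some $\theta\in[0,1]$.*

*For $m=m_\theta$,*
$$
F_K(a,b)=b\,\min\{1,(K-1)^{1-\theta}a\}. \tag{3}
$$

Thus, on the scale $m_\theta$, Assumption 1 implies
$$
M_{EU}\geq\frac{M_{ED}}{(K-1)^{1-\theta}},\qquad M_{UD}\geq M_{ED}, \tag{4}
$$
$$
\max(M_{EU},M_{UD})\geq\max\left[\left\{\frac{M_{ED}}{(K-1)^{1-\theta}}\right\}^{1/2},\ M_{ED}\right], \tag{5}
$$
and each bound is attainable at every $(q,p)\in T$. For $\theta=0$, these are the thresholds in Theorem 3 of Ding and VanderWeele (2014). For $\theta=1$, condition (3) is the joint condition of Ding and VanderWeele (2016),
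$$
\mathrm{RR}_{ED}\leq\frac{\mathrm{RR}_{EU}\mathrm{RR}_{UD}}{\mathrm{RR}_{EU}+\mathrm{RR}_{UD}-1}.
$$

Each end of the family can be characterized. The characterization of the relative risk does not require exactness.

**Proposition 1.** *Fix $K\geq3$. Up to equivalence:*

1. *the risk difference is the only effect measure that is exact for $K$ categories and is unchanged when both exposure and outcome are relabelled, that is, $m(q,p)=m(1-p,1-q)$;*
2. *the relative risk is the only effect measure for which Assumption 1 implies $M_{EU}\geq M_{ED}$ for all $K$-category confounders.*

## 6. Illustrations

**Example 1.** For smoking and lung cancer, Ding and VanderWeele (2014) use $\mathrm{RR}=10.7$ and $\mathrm{RD}=0.094\%$ from Hammond and Horn (1958), so that $p=0.104\%$. A genetic confounder has three categories if it is a genotype at one biallelic locus, and 27 if it involves three such loci. The high threshold (5) takes the following values.

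| $\theta$ | $M_{ED}$ | $K=2$ | $K=3$ | $K=27$ |
|---|---|---|---|---|
| $0$ | 0.00094 | 0.031 | 0.022 | 0.006 |
| $1/2$ | 0.029 | 0.171 | 0.144 | 0.076 |
| $1$ | 0.907 | 0.952 | 0.952 | 0.952 |

The threshold in the last row corresponds to a relative risk of $20.9$. Going from two categories to 27 divides the threshold by about five for the risk difference, and by about two for $m_{1/2}$.

**Example 2.** The pairs $(q,p)=(0.1,0.5)$ and $(0.5,0.9)$ both have $\mathrm{OR}=9$ and $h=0.93$. By (1), a binary confounder that explains away either pair must have both of its odds ratios at least $9$, and one of them at least $33.97$. On Cohen's scale the high threshold is $1.465$.

With three categories the two pairs behave differently. By Lemma 5 in Appendix D, the smallest possible exposure–confounder odds ratio is the odds ratio of $(q/2,p/2)$. This is $6.33$ for the first pair and $2.45$ for the second, so the reported odds ratio no longer determines how strong the confounder must be.

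## 7. Discussion

The contrast observed by Ding and VanderWeele (2014) cannot be removed by a better choice of measure. Among exact measures for categorical confounders, symmetry under relabelling forces the risk difference, and freedom from the number of categories forces the relative risk. The measures $m_\theta$ are the only compromises.

These conclusions have three limits. First, we use one scale for all three associations, and we follow Cornfield in comparing the prevalence of each category between the exposure groups. Other parameters lead to other problems. For instance, if the exposure–confounder odds ratio compares two categories of $U$ at a time, as in Lee (2011), then Birkhoff's theorem gives the product inequality for Yule's coefficient for every $K$. Second, a measure that is not exact can still be used for sensitivity analysis, but its conditions must either use the baseline risk or be conservative at some baseline risks. Third, Theorem 3 assumes an analytic link, and we have not classified links that are not analytic. The other results need only Definition 1.

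## References

Beden, R. G. (2026). Connected Lie groups with a left-invariant intrinsic chronometer. arXiv:2611.30995.

Berestovskii, V. N. & Gichev, V. M. (2000). Metrized left-invariant orders on topological groups. *St. Petersburg Mathematical Journal* **11**, 543–565.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* **85**, 219–227.

Cohen, J. (1988). *Statistical Power Analysis for the Behavioral Sciences*, 2nd ed. Hillsdale: Erlbaum.

Cornfield, J., Haenszel, W., Hammond, E. C., et al. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute* **22**, 173–203.

Ding, P. & VanderWeele, T. J. (2014). Generalized Cornfield conditions for the risk difference. *Biometrika* **101**, 971–977.

Ding, P. & VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* **27**, 368–377.

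Evans, W. S. & Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Transactions on Information Theory* **45**, 2367–2373.

Faucett, W. M. (1955). Compact semigroups irreducibly connected between two idempotents. *Proceedings of the American Mathematical Society* **6**, 741–747.

Hammond, E. C. & Horn, D. (1958). Smoking and death rates: report on forty-four months of follow-up of 187,783 men. *Journal of the American Medical Association* **166**, 1159–1172, 1294–1308.

Ladeishchikov, E. A., Lokutsievskiy, L. V. & Prilepin, N. V. (2025). Explicit formulas for extremals in sub-Lorentzian and Finsler problems on 2- and 3-dimensional Lie groups. arXiv:2507.00250.

Lee, W. C. (2011). Bounding the bias of unmeasured factors with confounding and effect-modifying potentials. *Statistics in Medicine* **30**, 1007–1017.

Leppälä, K. (2023). Sensitivity analysis on odds ratios. *American Journal of Epidemiology* **192**, 1882–1886.

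Leppälä, K. (2026). E-value formulae for the odds ratio. *REVSTAT* **24**, 107–114.

Ling, C.-H. (1965). Representation of associative functions. *Publicationes Mathematicae Debrecen* **12**, 189–212.

Poole, C. (2010). On the origin of risk relativism. *Epidemiology* **21**, 3–9.

Schlesselman, J. J. (1978). Assessing effects of confounding variables. *American Journal of Epidemiology* **108**, 3–8.

Sjölander, A. (2020). A note on a sensitivity analysis for unmeasured confounding, and the related E-value. *Journal of Causal Inference* **8**, 229–248.

Sjölander, A. (2024). Sharp bounds for causal effects based on Ding and VanderWeele's sensitivity parameters. *Journal of Causal Inference* **12**, 20230019.

Sjölander, A. & Hössjer, O. (2021). Novel bounds for causal effects based on sensitivity parameters on the risk difference scale. *Journal of Causal Inference* **9**, 190–210.

VanderWeele, T. J. & Ding, P. (2017). Sensitivity analysis in observational research: introducing the E-value. *Annals of Internal Medicine* **167**, 268–274.

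---

# Supplementary Material

## Appendix A

Here we express confounding as composition of maps, and prove Theorem 1.

Identify $(q,p)\in T$ with the interval $H=[q,p]$, of length $|H|=p-q$, and with the affine map $H(x)=q+(p-q)x$. Under composition, $T$ is a semigroup with identity $[0,1]$, and $|J\circ I|=|J||I|$. The intervals $J\circ I$, for $I\in T$, are exactly the nondegenerate subintervals of $J$.

Let $S_a=\{H\in T:m(H)\leq a\}$. Since $m$ maps $T$ onto $(0,1]$, the set $S_a$ determines $a$. Let $R_K(a,b)$ be the set of $H\in T$ that are explained away by a $K$-category confounder with $M_{EU}\leq a$ and $M_{UD}\leq b$. Exactness says that $R_K(a,b)=S_{F_K(a,b)}$.

**Lemma 1.** *The set $R_K(a,b)$ is unchanged if we require $r_{1k}=r_{0k}=r_k$ for all $k$. Moreover,*
$$
R_K(a,b)=S_b\circ R_K(a,1),\qquad R_2(a,b)=S_b\circ S_a. \tag{6}
$$

*Proof.* Assumption 1 says that a weighted average of $\sum_k(r_{1k}-r_{0k})P_k$ and $\sum_k(r_{1k}-r_{0k})Q_k$ is zero, so one of these sums is nonpositive. Put $r_k=r_{0k}$ if the first is nonpositive, and $r_k=r_{1k}$ otherwise. In both cases
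$$
\sum_k r_kQ_k\leq q<p\leq\sum_k r_kP_k .
$$
Replace $(Q,P)$ by
$$
\{Q+\lambda(P-Q),\ Q+\lambda'(P-Q)\},\qquad0\leq\lambda<\lambda'\leq1, \tag{7}
$$
choosing $\lambda$ and $\lambda'$ to make the two outer inequalities equalities. By monotonicity of $m$, neither $M_{EU}$ nor $M_{UD}$ has increased. This proves the first claim, and in the new model we may take $D(1)=D(0)$.

In such a model let $J=[\min_k r_k,\max_k r_k]$, which is nondegenerate because $q<p$, and write $r_k=J(v_k)$ with $v_k\in[0,1]$. Then $M_{UD}=m(J)$ and $H=J\circ I$, where $I=[\sum_k v_kQ_k,\sum_k v_kP_k]\in R_K(a,1)$. Conversely, if risks $v_k$ produce $I\in R_K(a,1)$ and $J\in S_b$, then the risks $J(v_k)$ produce $J\circ I$ with $M_{UD}\leq b$. For $K=2$, label the categories so that $Q_1<P_1$. Then $H=[r_0,r_1]\circ[Q_1,P_1]$, and the two factors are arbitrary members of $S_b$ and $S_a$. ∎

**Lemma 2.** *If $m$ is exact for $K$ categories, then $F_K$, extended by zero where $ab=0$, is continuous on $[0,1]^2$. In particular, $a\mapsto F_K(a,1)$ maps $[0,1]$ onto itself.*

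*Proof.* Suppose that $(a_j,b_j)\to(a,b)$ and $F_K(a_j,b_j)\geq c>0$. Fix $H$ with $m(H)=c$, and choose parameters $(Q,P,r)$ showing that $H\in R_K(a_j,b_j)$. A subsequence of these parameters converges, and the limit also produces $H$. The extension of $m$ to $[0,1]^2$ is lower semicontinuous, so the limit has $M_{EU}\leq a$ and $M_{UD}\leq b$. Both associations are positive because $H$ is nondegenerate. Hence $ab>0$ and $F_K(a,b)\geq c$, which proves upper semicontinuity.

Lower semicontinuity is immediate where $ab=0$. If $ab>0$, take $H$ with $m(H)=F_K(a,b)$ and parameters showing that $H\in R_K(a,b)$. Apply (7) with $\lambda=\varepsilon$ and $\lambda'=1-\varepsilon$, and contract the $r_k$ towards their midrange by the factor $1-\varepsilon$. The strict inequality in Definition 1 gives $M_{EU}<a$ and $M_{UD}<b$. If $H_\varepsilon$ is the resulting interval, then $F_K\geq m(H_\varepsilon)$ in a neighbourhood of $(a,b)$, and $m(H_\varepsilon)\to m(H)$ as $\varepsilon\to0$.

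The last claim follows because $F_K(0,1)=0$ and $F_K(1,1)=1$. ∎

We use the following theorem of Faucett (1955); see also Ling (1965). *Let $F$ be a continuous associative operation on $[0,1]$ with identity $1$ and zero element $0$. If $0<F(a,a)<a$ for all $0<a<1$, then there is an increasing homeomorphism $\phi$ of $[0,1]$ such that $\phi\{F(a,b)\}=\phi(a)\phi(b)$.*

*Proof of Theorem 1.* By (6), $S_b\circ S_{F_K(a,1)}=S_{F_K(a,b)}$. By Lemma 2, $F_K(a,1)$ takes every value in $(0,1]$. Hence every product $S_b\circ S_{a'}$ is a set $S_c$, and $m$ is exact for two categories.

Write $F=F_2$. It is continuous by Lemma 2, and associative because composition is associative. Since $S_1=T$ and $S_b\circ T=S_b$, we have $F(1,b)=b$. Since $T\circ T=T$, we have $F\{F(a,1),1\}=F(a,1)$. As $F(\cdot,1)$ is onto, this gives $F(a,1)=a$ for every $a$.

For $0<a<1$, the set $S_a\circ S_a$ is a nonempty subset of $S_a$, so $0<F(a,a)\leq a$. If equality held, the supremum $d>0$ of the lengths in $S_a$ would satisfy $d^2=d$. Then $d=1$, and continuity would give $m(0,1)\leq a<1$, a contradiction.

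Faucett's theorem now shows that $\phi\circ m$ is multiplicative. Two equivalent multiplicative measures differ by an increasing homeomorphism that preserves products, and such a map is a positive power. ∎

## Appendix B

We next prove Theorem 2. Put $\ell=-\log m$. By (6), $m$ is multiplicative if and only if both of the following hold:
$$
\ell(J\circ I)\geq\ell(J)+\ell(I)\quad\text{for all }I,J\in T; \tag{8}
$$
$$
\text{for all }H\text{ and }0\leq s\leq\ell(H),\quad H=J\circ I\ \text{ for some }J,I\text{ with }\ell(J)=s,\ \ell(I)=\ell(H)-s. \tag{9}
$$
Call a factorization *additive* if $\ell$ of the product is the sum of $\ell$ over the factors. By (8), merging adjacent factors preserves additivity.

Let $G(z,t)$ be the map $x\mapsto z+e^{-t}(x-z)$, so that $G(z,s)\circ G(z,t)=G(z,s+t)$. Every $H\in T$ other than the identity equals $G(z,t)$ for a unique $z\in[0,1]$ and $t>0$, namely $z=q/(1-|H|)$ and $e^{-t}=|H|$.

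A *control* for $H$ is a function $\zeta$ satisfying the constraints in (2), and its *value* is the integral being maximized. The controls form a nonempty closed bounded convex subset of $L^2$. For a continuous concave $n$, the value is concave and continuous in $\zeta$, and therefore weakly upper semicontinuous. So the maximum is attained, and we denote it by $\ell_n(H)$.

Controls $\zeta_J$ and $\zeta_I$ for $J$ and $I$ can be joined into a control for $J\circ I$, equal to $\zeta_J(w)$ for $w\geq|J|$ and to $\zeta_I(w/|J|)$ for $w<|J|$. Their values add. Conversely, cutting a control for $H$ at any $w\in[|H|,1]$ gives a factorization $H=J\circ I$ with $|J|=w$, together with controls for both factors. The constant control and Jensen's inequality give
$$
t\,n(z)\leq\ell_n\{G(z,t)\}\leq(e^t-1)\,n(z). \tag{10}
$$

**Lemma 3.** *If $m$ is multiplicative, $H\in T$ and $|H|\leq w\leq1$, then there is an additive factorization $H=J\circ I$ with $|J|=w$.*

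*Proof.* Consider additive factorizations $H=H_1\circ H_2\circ H_3$ with $|H_1|\geq w\geq|H_1||H_2|$. Taking $H_2=H$ gives one. They form a compact set, since every factor has length at least $|H|$. Choose one that maximizes $|H_2|$.

Suppose that $H_2$ is not the identity. Then it has an additive factorization $H'\circ H''$ in which neither factor is the identity. If $\ell(H_2)>0$, this follows from (9) with $s=\ell(H_2)/2$. If $\ell(H_2)=0$, every factorization of $H_2$ is additive by (8). One of the triples $(H_1\circ H',H'',H_3)$ and $(H_1,H',H''\circ H_3)$ is then admissible and has a longer middle factor. This is a contradiction, so $H_2$ is the identity and $|H_1|=w$. ∎

*Proof of Theorem 2.* First let $n$ be a generator, and note that $n>0$ on $(0,1)$. Joining controls gives (8) for $\ell_n$. Cutting an optimal control at the point where its accumulated value is $s$ gives (9).

We check that $\exp(-\ell_n)$ is an effect measure. Monotonicity follows from (8). An interval in the interior of $H$ has the form $H\circ G(z,t)$ with $0<z<1$ and $t>0$, so (8) and (10) give the strict inequality. Clearly $\ell_n([0,1])=0$, and (10) shows that $\ell_n(H)\to\infty$ when $H$ tends to a point of $(0,1)$.

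For continuity, take a control for $H=[q,p]$, extend it by zero, and restrict it to $[|H'|,1]$, where $H'=[q',p']$. Its integral differs from $q'$ by at most $\eta=|q-q'|+\big||H|-|H'|\big|$. Because $0\leq q'\leq1-|H'|$, a convex combination with the constant $0$ or $1$ makes it a control for $H'$, and changes it by at most $\eta$ in $L^1$. As $n$ is uniformly continuous, the change in value tends to zero with $\eta$, uniformly over controls and over intervals whose lengths are bounded away from zero. Thus $\ell_n$ is continuous. Finally, (10) shows that $\ell_n$ determines $n$.

Conversely, let $m$ be multiplicative, and define
$$
n_t(z)=\ell\{G(z,t)\}/t,\qquad n(z)=\inf_{t>0}n_t(z)\geq0 .
$$
By (8), $s\,n_s(z)\geq\lfloor s/t\rfloor\,t\,n_t(z)$. Hence $n_t(z)\to n(z)$ as $t\to0$, and $n_{t/2}\leq n_t$.

To see that $n$ is concave, fix $z',z''\in[0,1]$, $0<\rho<1$ and $\tau>0$. We have
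$$
G(z',\rho t)\circ G\{z'',(1-\rho)t\}=G(z_t,t),\qquad z_t\to\rho z'+(1-\rho)z''\quad(t\to0).
$$
Take $t=\tau/j$ and compose $j$ copies. Then (8) gives $n_\tau(z_t)\geq\rho n(z')+(1-\rho)n(z'')$. Letting $j\to\infty$ and then taking the infimum over $\tau$ proves concavity.

As an infimum of continuous functions, $n$ is upper semicontinuous. Being also concave on $[0,1]$, it is continuous. By Dini's theorem, $n_t\to n$ uniformly along $t=\tau2^{-j}$.

Let $|H|=e^{-\tau}<1$ and $t=\tau2^{-j}$. Repeated use of Lemma 3 gives an additive factorization of $H$ into $2^j$ maps $G(z_i,t)$. Joining the constant controls $z_i$, we obtain
$$
\ell(H)=t\sum_i n_t(z_i)\leq\ell_n(H)+\tau\sup_z\{n_t(z)-n(z)\}.
$$
Therefore $\ell\leq\ell_n$.

In the other direction, a control that is a step function corresponds to a factorization of $H$ into maps $G(z_i,t_i)$. Its value $\sum_i t_in(z_i)$ is at most $\ell(H)$ by (8). Every control is an $L^1$ limit of such controls, obtained by averaging it over fine partitions. Thus $\ell=\ell_n$. Since $\ell$ is not identically zero, neither is $n$. ∎

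## Appendix C

Here we prove Theorem 3.

*Proof of sufficiency.* For $n(z)=1-\theta+\theta z$ with $0\leq\theta\leq1$, the maximum in (2) is attained by placing the mass of $\zeta$ where $1/w$ is largest. That is, $\zeta=1$ on $[p-q,p]$ and $\zeta=0$ elsewhere, which gives
$$
\exp(-\ell_n)=m_\theta . \tag{11}
$$
This covers the identity and log links. The reflection $[q,p]\mapsto[1-p,1-q]$ is an automorphism of $T$, so it preserves exactness for two categories. It replaces $n(z)$ by $n(1-z)$, and gives the complementary log link.

For the logit link, put $A=\{p(1-q)\}^{1/2}$ and $B=\{q(1-p)\}^{1/2}$. Then $|H|=A^2-B^2$, and Yule's coefficient is $Y(H)=(A-B)/(A+B)$. With $V(x)=x(1-x)$,
$$
\frac{V\{H(x)\}}{V(x)}=A^2+B^2+q(1-q)\frac{1-x}{x}+p(1-p)\frac{x}{1-x},
$$
whose infimum over $0<x<1$ is $(A+B)^2$. Hence $Y(H)=\sup_x|H|V(x)/V\{H(x)\}$, from which $Y(J\circ I)\leq Y(J)Y(I)$. This is (8).

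Property (9) is trivial if $Y(H)=1$, so let $Y(H)=ab<1$ with $a,b\in(0,1]$. Let $\Sigma_y$ be the symmetric $2\times2$ stochastic matrix with diagonal entries $(1+y)/2$, so that $\Sigma_a\Sigma_b=\Sigma_{ab}$. The positive matrix with rows $(1-q,q)$ and $(1-p,p)$ has the same cross-product ratio as $\Sigma_{ab}$. It therefore equals
$$
\Delta_1\Sigma_{ab}\Delta_2=(\Delta_1\Sigma_a\Delta)(\Delta^{-1}\Sigma_b\Delta_2)
$$
for positive diagonal matrices $\Delta_1$ and $\Delta_2$, and any positive diagonal $\Delta$. Choose $\Delta$ to make the second factor stochastic. The first is then stochastic too. The factors represent intervals $I$ and $J$ with $H=J\circ I$, $Y(I)=a$ and $Y(J)=b$. Thus $Y$ is multiplicative, and expanding $-\log Y\{G(z,t)\}$ at $t=0$ gives the generator $2\{z(1-z)\}^{1/2}$.

By (2), adding $1$ to a generator multiplies the measure by $|H|$. Therefore $|H|Y(H)=(A-B)^2=\sin^2(h/2)$ is multiplicative, and so is its square root. ∎

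*Proof of necessity.* By Theorems 1 and 2, there are a generator $n$ and a decreasing function $L$ such that
$$
\ell(q,p)=L\{g(p)-g(q)\},\qquad\ell=\ell_n .
$$
Write $W=1/g'$, $\psi=g^{-1}$ and $f=\log\psi'$.

*Step 1: a functional equation.* The monotone function $L$ is differentiable almost everywhere. Take $H=[q,p]$ with $0<q<p<1$ such that $L$ is differentiable at $g(p)-g(q)$, with derivative $-\omega$. The derivative of $\ell\{H\circ G(z,t)\}$ at $t=0$ is
$$
\lambda(z)=\omega|H|\left\{\frac{z}{W(q)}+\frac{1-z}{W(p)}\right\}.
$$
By (8) and (10), $\lambda\geq n$ on $[0,1]$.

For small $t>0$, Lemma 3 gives an additive factorization $H=J_t\circ G(z_t,t)$. Since $J_t=H\circ G(z_t,-t)$ as affine maps, (10) gives
$$
t\lambda(z_t)+o(t)=\ell(H)-\ell(J_t)\leq(e^t-1)n(z_t).
$$
So $\lambda=n$ at any limit point of $z_t$. Consequently
$$
\omega|H|=N\{W(q),W(p)\},\qquad N(x,y)=\max_{0\leq z\leq1}\frac{n(z)}{z/x+(1-z)/y}.
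$$
The function $N$ is positive, continuous and homogeneous of degree one. We have shown that $(p-q)/N\{W(q),W(p)\}$ is constant on almost every level curve of $g(p)-g(q)$ in the interior of $T$. By continuity, it is constant on every such curve.

Put $q=\psi(c-\delta)$ and $p=\psi(c+\delta)$, note that $W\circ\psi=e^f$, and define
$$
\Lambda(c,\delta)=\log\frac{\psi(c+\delta)-\psi(c-\delta)}{2\delta}-\frac{f(c+\delta)+f(c-\delta)}{2},\qquad X(c,\delta)=f(c+\delta)-f(c-\delta).
$$
Then, for some function $\xi$ and the continuous function $\mu(x)=\log N(e^{-x/2},e^{x/2})$,
$$
\Lambda(c,\delta)=\xi(\delta)+\mu\{X(c,\delta)\}\qquad(\delta>0). \tag{12}
$$

*Step 2: the possible forms of $W$.* We claim that one of the following holds on $(0,1)$:

(a) $W$ or $W^2$ is a polynomial of degree at most two;

(b) $\log W$, or some nonzero power of $W$, is affine.

We have $f'=W'\circ\psi$ and $f''=(WW'')\circ\psi$. If $f''$ vanishes identically, then (a) holds. Otherwise choose an open interval on which neither $f'$ nor $f''$ vanishes, and a point $c_0$ in it.

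Both $\Lambda$ and $X$ extend analytically across $\delta=0$, with $\Lambda$ even and $X$ odd in $\delta$. For small $\delta>0$, we have $\partial_cX(c_0,\delta)=2f''(c_0)\delta+O(\delta^3)\neq0$. By (12) and the inverse function theorem, $\mu$ is differentiable at $X(c_0,\delta)$, and
$$
\mu'\{X(c_0,\delta)\}=\partial_c\Lambda(c_0,\delta)/\partial_cX(c_0,\delta).
$$
Since $\Lambda=O(\delta^2)$, the right side is odd and analytic near $\delta=0$. Also $X(c_0,\cdot)$ has an odd analytic local inverse, because $f'(c_0)\neq0$. Thus, on the side of zero given by the sign of $f'(c_0)$, the function $\mu$ agrees near zero with an even analytic function $\mu_0+\mu_2x^2+\mu_4x^4+\cdots$. By (12), $\xi(\delta)=\xi_0+\xi_2\delta^2+\xi_4\delta^4+\cdots$ for small $\delta>0$.

Write $s=f'(c)$, for $c$ in the chosen interval. The coefficients of $\delta^2$ and $\delta^4$ in (12) give
$$
\frac{s^2}{6}-\frac{f''}{3}=\xi_2+4\mu_2s^2, \tag{13}
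$$
$$
\frac{-s^4+4s^2f''+6sf'''+2(f'')^2-6f''''}{180}=\xi_4+\frac43\mu_2sf'''+16\mu_4s^4. \tag{14}
$$
By (13), $f''=\alpha+\beta s^2$ for constants $\alpha$ and $\beta$, with $\mu_2=(1-2\beta)/24$. Hence $f'''=2\beta sf''$ and $f''''=2\beta(f'')^2+4\beta^2s^2f''$. Since $s$ ranges over an interval, (14) is a polynomial identity in $s$. Its coefficient of $s^2$ gives
$$
\alpha(4+16\beta-48\beta^2)=20\alpha\beta(1-2\beta),
$$
that is, $\alpha(1+\beta)(1-2\beta)=0$.

By analyticity, $WW''=\alpha+\beta(W')^2$ on all of $(0,1)$. If $\beta=1/2$, differentiation gives $W'''=0$. If $\beta=-1$, then $(W^2)''=2\alpha$. If $\alpha=0$, then $(W^{1-\beta})''=0$ for $\beta\neq1$, and $(\log W)''=0$ for $\beta=1$. The claim follows.

*Step 3: the endpoints.* In both cases (a) and (b), $W$ has limits $W(0)$ and $W(1)$ in $[0,\infty]$.

Suppose first that neither limit lies in $(0,\infty)$. Case (b) is then impossible, since an affine function is bounded on $(0,1)$, and a positive one cannot vanish at both ends. In case (a), $W$ or $W^2$ must be proportional to $x(1-x)$. These are the logit and arcsine links.

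Otherwise, after a reflection if necessary, $0<W(1)<\infty$, so that $g(1)$ is finite. For $[q,p]=G(z,t)$ with $0<z<1$, define $q'>q$ by
$$
g(1)-g(q')=g(p)-g(q).
$$
The only control for $[q',1]$ is $\zeta=1$. Hence
$$
0<\ell\{G(z,t)\}=\ell([q',1])=-n(1)\log(1-q'),
$$
and in particular $n(1)>0$. As $t\to0$, we have $q/t\to z$, $(1-p)/t\to1-z$ and $q'\to0$. By the mean value theorem, $q'-q=W(x)\{g(1)-g(p)\}$ for some $x\in(q,q')$. Dividing by $t$ and using (10), we find
$$
n(z)=n(1)\{z+(1-z)W(0)/W(1)\}.
$$
Thus $W(0)$ is finite and $n$ is affine. After another reflection if necessary, $n$ is nondecreasing, and (11) shows that the contrast is equivalent to some $m_\theta$.

Along a level curve of the contrast, $dq/dp=W(q)/W(p)$. Along a level curve of $m_\theta$, $dq/dp=1-\theta+\theta q/p$. Therefore $W(xp)/W(p)=1-\theta+\theta x$ for all $x,p\in(0,1)$. Applying this twice gives $(1-\theta+\theta x)^2=1-\theta+\theta x^2$, so $\theta\in\{0,1\}$. Allowing for reflection, we obtain the identity, log and complementary log links. ∎

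## Appendix D

Finally, we prove Theorem 4 and Proposition 1. Two lemmas first determine $R_K(a,1)$ for every multiplicative measure.

**Lemma 4.** *If $m$ is multiplicative and $0<a\leq1$, then $C_a=\{(q,p)\in[0,1]^2:m(q,p)\leq a\}$ is convex.*

*Proof.* We first show that $\ell_n$ is quasi-concave on $T$. Since $\ell_{n+\varepsilon}(H)=\ell_n(H)-\varepsilon\log|H|$ and quasi-concavity is preserved by pointwise limits, we may assume that $\min n>0$. The function $\nu(x,y)=(x+y)\,n\{x/(x+y)\}$, with $\nu(0,0)=0$, is concave on the nonnegative quadrant.

We claim that $\ell_n(H)\geq s$ if and only if $H$ is contained in the final interval of a Lipschitz path $[q(u),p(u)]$ in $T$, $0\leq u\leq s$, that starts at $[0,1]$ and satisfies, almost everywhere,
$$
\dot q\geq0,\qquad\dot p\leq0,\qquad\nu(\dot q,-\dot p)\geq p-q. \tag{15}
$$
If $\ell_n(H)\geq s$, an optimal control defines nested intervals of length $w$ and lower endpoint $\int_w^1\zeta$. Reparametrize them by the accumulated value $u=\int_w^1n\{\zeta(v)\}\,dv/v$. This change of variable is bi-Lipschitz, and it gives (15) with equality in the last condition.

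Conversely, (15) makes $w=p-q$ decrease at a rate of at least $w/\max n$. We may therefore reparametrize such a path by $w$. Then $\zeta=\dot q/(\dot q-\dot p)$ is a control for the final interval, with value $\int_0^s\nu(\dot q,-\dot p)\,du/w\geq s$. This proves the claim.

Convex combinations of paths preserve (15), so $\ell_n$ is quasi-concave and $S_a$ is convex. By Definition 1, the closure of $S_a$ is its union with the diagonal $p=q$. A segment from a point of $S_a$ to a point with $p\leq q$ stays in this convex closure until it reaches the diagonal, and has $p\leq q$ thereafter. Hence $C_a=S_a\cup\{p\leq q\}$ is convex. ∎

Put $\kappa=1/(K-1)$ and $\kappa H=[\kappa q,\kappa p]=[0,\kappa]\circ H$.

**Lemma 5.** *If $m$ is multiplicative, then $R_K(a,1)=\{H\in T:m(\kappa H)\leq a\}$.*

*Proof.* The confounder
$$
(Q_0,P_0,r_0)=(1-q,1-p,0),\qquad(Q_k,P_k,r_k)=(\kappa q,\kappa p,1)\quad(k\geq1) \tag{16}
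$$
explains away $H$ and has $M_{EU}=m(\kappa H)$.

Conversely, if $M_{EU}\leq a$, then $C_a$ contains the origin and all the points $(Q_k,P_k)$. If $r\in\{0,1\}^K$ has at most $K-1$ ones, Lemma 4 gives $\kappa\sum_kr_k(Q_k,P_k)\in C_a$. If all $r_k=1$, this point is $(\kappa,\kappa)$, which is also in $C_a$. By convexity the same conclusion holds for every $r\in[0,1]^K$. In view of Lemma 1, this completes the proof. ∎

*Proof of Theorem 4.* By (11), $m_\theta$ is multiplicative, and $m_\theta(\kappa H)=\kappa^{1-\theta}m_\theta(H)$. Lemma 5 gives $R_K(a,1)=S_{a'}$ with $a'=\min\{1,(K-1)^{1-\theta}a\}$, and (6) then gives (3). So the third statement implies the second, which implies the first.

Now suppose that $m$ is exact for some $K\geq3$, so that $\kappa<1$. By Theorems 1 and 2, we may assume that $m$ is multiplicative with generator $n$.

*Step 1: scaling adds a constant to $\ell$.* By Lemma 5 and exactness, $m(\kappa H)\leq a$ if and only if $m(H)\leq F_K(a,1)$. Hence $\ell(\kappa H)$ depends on $H$ only through $\ell(H)$, and we can define $\chi$ on $[0,\infty)$ by
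$$
\chi\{\ell(H)\}=\ell(\kappa H)-\ell(H).
$$
The map $t\mapsto\ell\{G(1/2,t)\}$ is an increasing homeomorphism of $[0,\infty)$, so $\chi$ is continuous. By (8), $\chi\geq\ell([0,\kappa])=\chi(0)$. We show that $\chi$ is constant.

Fix $s>0$, and take $H=G(1/2,t)$ with $\ell(H)=s$. Let $\zeta$ be an optimal control for $\kappa H$, and let $d=|\kappa H|$. The value of $\zeta$ is at least $s$. For every small $\eta>0$, the part of this value contributed by $[d,d+\eta]$ is positive. Otherwise, choose an interval in $[d+\eta,1]$, of length at most $\eta$, on which $n(\zeta)$ has positive integral. Exchange the values of $\zeta$ there, by translation, with those on the interval of the same length starting at $d$. This preserves the constraints and, because $1/w$ is strictly decreasing, increases the value, which contradicts optimality.

Cut $\zeta$ at $d+\eta$. The first factor contains $\kappa H$ and has length $d+\eta$. Since $\kappa H$ lies in the open interval $(0,\kappa)$, this factor equals $\kappa H'$ for some $H'\in T$ when $\eta$ is small. We obtain
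$$
H=H'\circ I,\qquad\ell(\kappa H)=\ell(\kappa H')+\ell(I),\qquad\ell(I)>0.
$$
By (8), $s'=\ell(H')\leq s-\ell(I)<s$, and so
$$
\chi(s')=\ell(\kappa H)-\ell(I)-s'\geq\ell(\kappa H)-s=\chi(s).
$$
Thus every $s>0$ has a smaller point at which $\chi$ is at least as large. The smallest maximizer of $\chi$ on any interval $[0,s]$ must therefore be $0$, and $\chi$ is constant. The only control for $[0,\kappa]$ is $\zeta=0$, so we have proved that
$$
\ell(\kappa H)=\ell(H)-n(0)\log\kappa\qquad(H\in T). \tag{17}
$$

*Step 2: the generator is affine and nondecreasing.* Fix $y,z\in(0,1]$ and $w_0\in[\kappa,1)$, and let $H=G(z,t)$. The interval $\kappa H$ has length $\kappa e^{-t}$ and lower endpoint $q_t=\kappa z(1-e^{-t})$. For small $t$, the function equal to $y$ on $[w_0,w_0+q_t/y]$ and to zero elsewhere is a control for $\kappa H$. Hence
$$
\ell(\kappa H)\geq n(0)(t-\log\kappa)+\{n(y)-n(0)\}\log\left(1+\frac{q_t}{yw_0}\right).
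$$
Substitute (17), divide by $t$, and let $t\to0$. By (10),
$$
\frac{n(z)-n(0)}{z}\geq\frac{\kappa}{w_0}\cdot\frac{n(y)-n(0)}{y}.
$$
Take $w_0=\kappa$. Since $y$ and $z$ are arbitrary, the ratio $\{n(z)-n(0)\}/z$ is a constant $\sigma$. Taking $w_0>\kappa$ then gives $\sigma\geq\sigma\kappa/w_0$, so $\sigma\geq0$. Thus $n$ is a positive multiple of $1-\theta+\theta z$ for some $\theta\in[0,1]$. By (11), $m$ is a positive power of $m_\theta$. ∎

*Proof of Proposition 1.* The symmetry in the first part is preserved under equivalence and holds for the risk difference. Since $m_\theta(0,p)=p^{1-\theta}$ and $m_\theta(1-p,1)=p$, it fails for $\theta>0$. The first part now follows from Theorem 4.

For the second part, the relative risk has the stated property by (4). Conversely, suppose that $m$ has it. Because empty categories are allowed, the property also holds for two and three categories.

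The binary confounder with $(Q_1,P_1)=(q,p)$ and $(r_0,r_1)=(0,c)$ gives $m(cq,cp)\leq m(q,p)$ for all $(q,p)\in T$ and $0<c\leq1$. So $m(cq,cp)$ is nondecreasing in $c$. The confounder (16) with three categories gives $m(q,p)\leq m(q/2,p/2)$. Iterating this inequality shows that $m(cq,cp)$ is constant in $c$, and hence $m(q,p)=m(q/p,1)$.

Finally, if $x<x'<1$, then $m(x',1)=m(cx',c)<m(x,1)$ for $c<1$ close enough to $1$. So $m$ is a continuous and strictly increasing function of $1-q/p$, and is equivalent to the relative risk. ∎
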